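# Dynamical Nonlinear Bandits with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser spends a finite budget on actions whose effects pass through a state that is never observed. Mussi et al. (2023) studied this problem for linear dynamics without budgets, and named nonlinear dynamics and horizon-wide budgets as the long-term open directions. We treat the two together. For every stable hidden-state system that depends analytically on its state and on $p$ unknown parameters, our algorithm never exceeds its budgets and has regret $O(\sqrt{T\log^{p+7}T})$ on a single trajectory. The comparator is the best closed-loop policy that knows the system, and the objective is any Lipschitz concave function of the average outcome. A lower bound of $\Omega(\sqrt{T\log^{p-2}T})$ shows that the power of the logarithm is optimal up to an additive constant. The central tool is a pacing theorem: in a controlled process of span $H$, every achievable vector of long-run rates can be followed within $\widetilde O(\sqrt{HT})$, with no mixing condition on the policies. The same algorithm lowers the regret for knapsack constraints and nonsmooth concave objectives in communicating MDPs from $\widetilde O(T^{2/3})$ to $\widetilde O(\sqrt T)$.

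## 1. Introduction

Advertising builds awareness, awareness fades, and only conversions are measured. The Dynamical Linear Bandit (DLB) of Mussi et al. (2023) models awareness as the hidden state of a stable linear system. Linearity makes a constant action optimal, so a learner can hold an action and read off its steady-state reward.

Real campaigns differ in two ways. Their response is nonlinear, so the best policy may pulse its spending and react to past observations. They also have budgets that bind over the whole horizon.

Budgets are difficult even when the dynamics are known. Suppose that we replan every $l$ rounds to correct the spending. Each change of plan causes a transient, at a total cost of order $T/l$. Meanwhile, each block can miss its target by order $l$, and the usual analyses let these errors accumulate to $\sqrt{lT}$. The best choice of $l$ gives $T^{2/3}$, which is the rate of Cheung (2019) for communicating Markov decision processes (MDPs) with knapsacks or nonsmooth objectives.

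We show that this trade-off can be avoided. If a block can fluctuate widely in some direction, then the system can also be steered in that direction, both ways, by enough to cancel the fluctuation. The accumulated error is then $\widetilde O(l)$.

**Contributions.** Section 2 defines the problem, proves the pacing theorem (Theorem 2.5), and gives the lower bound (Theorem 2.6). Section 3 presents the algorithm, Optimistic Pacing, and bounds its regret for an arbitrary model class (Theorem 3.1). It then derives the rates for hidden nonlinear dynamics (Theorem 3.2) and communicating MDPs (Theorem 3.3). No observability, identifiability or excitation condition is used. Appendix A contains all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, and TV for total variation distance. The horizon is $T\ge2$. All spaces and model maps are Borel. Policies may randomize and depend on the whole history, and we omit routine measurable selections.

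## 2. Setting

We first define the model and the regret (Section 2.1). We then solve the problem for a known model (Section 2.2) and state the lower bound (Section 2.3).

### 2.1. Problem Formulation

In round $t$, the learner chooses $u_t\in\mathcal U$ and observes $y_t\in\mathcal Y$. An *environment* $M$ specifies a density $p_M(y\mid h,u)$, relative to a fixed probability measure $\nu$, for every finite history $h$ and action $u$. There are no resets. The *outcome* of the round is $v_t=v(u_t,y_t)\in\mathbb B\subset\mathbb R^m$, where the map $v$ is known.

**Budgets and Regret.** A possibly empty set $\mathcal R$ of coordinates records resource consumption. These coordinates are nonnegative, and they vanish under a known *idle* action. The learner must ensure, surely, that
$$\sum_{t\le T}v_{t,i}\le\alpha_iT\qquad(i\in\mathcal R),$$
where $\alpha_i>0$. Let $\alpha$ be the minimum of $1$ and all the $\alpha_i$.

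The objective is a known concave $1$-Lipschitz function $g$ of $\bar v=\frac1T\sum_tv_t$. The regret is
$$R_T=\mathrm{OPT}-\mathbb E[Tg(\bar v)],\qquad \mathrm{OPT}=\sup_\pi\big\{Tg(\mathbb E^\pi\bar v):\ \mathbb E^\pi\bar v_i\le\alpha_i\ \text{ for } i\in\mathcal R\big\}.$$
The comparator need only meet the budgets in expectation. By Jensen's inequality, OPT is at least the value of every policy that meets them surely. When $g$ returns a reward coordinate, this is the knapsack problem.

Let $\mathcal A^M_l(h)$ be the convex set of expected total outcomes that policies can obtain in the $l$ rounds after history $h$.

**Assumption 2.1 (Span).** There are $H\ge1$ and a compact convex set $\mathcal A^M\subseteq\mathbb B$ such that, for all $h$ and $l\le T$,
$$\mathcal A^M_l(h)\subseteq l\mathcal A^M+H\mathbb B,\qquad l\mathcal A^M\subseteq\mathcal A^M_l(h)+H\mathbb B.$$
We then say that $M$ has span $H$. The set $\mathcal A^M$ represents the achievable long-run rates.

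**Hidden Nonlinear Dynamics.** Our main environments have an unknown parameter $\theta\in\Theta\subset\mathbb R^p$ and a hidden state $x_t\in\mathcal X_\theta\subset\mathbb R^n$:
$$(\epsilon_t,y_t)\sim q_\theta(\epsilon,y\mid x_t,u_t)\,\mu(d\epsilon)\nu(dy),\qquad x_{t+1}=f_\theta(x_t,u_t,\epsilon_t).\tag{1}$$
Here $\mu$ is a probability measure, and the noise $\epsilon_t$ is hidden. The sets $\mathcal X_\theta$ are convex, invariant under $f_\theta$, and contain a common point $x^\circ$. The set $\Omega=\{(\theta,x):\theta\in\Theta,\ x\in\mathcal X_\theta\}$ is bounded. The learner knows the family but not the environment $M=(\theta,x_1)\in\Omega$.

**Assumption 2.2 (Stability).** There are $\Phi\ge1$ and $\rho\in(0,1)$ such that, from every point of $\Omega$ and along every sequence of actions and noises, the Jacobians $\mathbf A_t=\partial_xf_\theta(x_t,u_t,\epsilon_t)$ satisfy $\|\mathbf A_t\cdots\mathbf A_1\|\le\Phi\rho^t$.

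**Assumption 2.3 (Analyticity).** There are $r>0$, $B\ge1$ and $b:\mathcal Y\to[1,\infty)$ with the following properties.

1. For every $(u,\epsilon,y)$, the maps $(\theta,x)\mapsto f_\theta$ and $(\theta,x)\mapsto\log q_\theta$ extend holomorphically to the complex $r$-neighborhood of $\Omega$. There $\|f_\theta\|\le B$ and $|\log q_\theta|\le b(y)$.
2. Under (1), $\mathbb E[e^{b(y_t)/B}\mid x_t,u_t]\le2$.

For linear systems, Assumption 2.2 is the stability condition of the DLB.

**Remark (Examples).** With bounded parameters and actions, the assumptions cover the following.

- DLBs and their bilinear-reward variants, with Gaussian observation noise and bounded state noise of known law. Gaussian rewards can be clipped and rescaled, at the price of a factor $O(\log T)$ in the regret.
- Saturating systems $x_{t+1}=\tanh(\mathbf Ax_t+\mathbf Bu_t+\epsilon_t)$ with $\|\mathbf A\|\le\rho$ and logistic conversions. The noise may have any known law, including a degenerate one.
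- Finite partially observable MDPs (POMDPs) whose probabilities are bounded below. Here $\epsilon_t$ is the state of the chain, and $x_t$ is its law given the previous state and action, so $\partial_xf_\theta=0$.

**Lemma 2.4 (Span).** Under Assumptions 2.2 and 2.3, every $M\in\Omega$ has span $C\log T$, where $C$ depends only on the family. An MDP of diameter $D$ has span $2D+1$.

### 2.2. Near-Optimal Policy

The next result needs only Assumption 2.1.

**Theorem 2.5 (Pacing).** Let $M$ have span $H$. Fix $a\in\mathcal A^M$, an integer $1\le l\le T$, and a starting history. There is a policy $\mathrm{Pace}(M,a,l)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ under $M$,
$$\Big\|\sum_{s=1}^t(v_s-a)\Big\|\le32\,m^{3/2}\,l\log\frac{6mT}{\delta}+\frac{3Ht}{l}\qquad\text{for all }t\le T.$$

Optimizing $l$ gives a deviation of $O(m^{3/4}\sqrt{HT\log(2mT/\delta)})$. The order $\sqrt{HT}$ is necessary. An uncontrolled sign that flips with probability $1/H$, where $2\le H\le T$, has span $O(H)$ and partial sums of that size.

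*Proof Sketch.* Let $\mathcal K$ be the set of achievable block means, centered at $la$ and slightly enlarged. The set $\mathcal K\cap-\mathcal K$ contains the corrections that are available with both signs. Suppose its half-width along a principal axis is about $\sigma$. Splitting a block at an intermediate event yields two nearly opposite elements of $\mathcal K$. This bounds the variance along that axis by $O(ml\sigma)$. A restoring drift of size $\sigma$ then confines the error to scale $ml$, whatever the value of $\sigma$.

### 2.3. Regret Lower Bound

**Theorem 2.6 (Lower Bound).** For every $p\ge2$, there is a fixed family with $p$ parameters that satisfies Assumptions 2.2 and 2.3 and has the following property. For all large $T$, every learner has, on some member of the family,
$$R_T\ge c_p\sqrt{T\log^{p-2}T},\qquad c_p>0.$$
The family has four actions, rewards $y_t\in\{-1,1\}$, a linear objective and no budgets.

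A static bandit with four actions has minimax regret $\Theta(\sqrt T)$. The growing power of the logarithm is therefore caused by the dynamics.

## 3. Algorithm

The algorithm takes a class $\mathcal M$ of environments with span $H\le T$. It also takes a rule that maps the history before round $t$ to a confidence set $\mathcal M_t\subseteq\mathcal M$. An empty confidence set is replaced by $\mathcal M$.

The algorithm follows the most attractive plausible target until the realized outcomes leave the tube promised by Theorem 2.5. Put $\Xi=32m^{3/2}\log(24mT)$.

> **Algorithm 1: Optimistic Pacing.** For epochs $k=1,2,\dots$, with epoch $k$ starting in round $t_k$:
>
> 1. Choose $M_k\in\mathcal M_{t_k}$ and $a_k\in\mathcal A^{M_k}$ to maximize $g(a_k)$ within $1/T$, subject to $a_{k,i}\le\alpha_i+(H+2)/T$ for $i\in\mathcal R$.
> 2. Set $l_k=\lceil\sqrt{HT/(k\Xi)}\,\rceil$ and run $\mathrm{Pace}(M_k,a_k,l_k)$ from the current history.
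> 3. End the epoch after the first round $t$ in which
> $$\Big\|\sum_{s=t_k}^t(v_s-a_k)\Big\|>\Xi l_k+\frac{3H(t-t_k+1)}{l_k}.$$
>
> *Safeguard:* once any resource has less than one unit left, idle until round $T$.

Step 1 is feasible because of the idle action and Assumption 2.1.

### 3.1. Regret and Informative Epochs

Suppose that some $M^*\in\mathcal M$ is *close* to the true environment: under every policy, their laws of the $T$-round history are within $1/T$ in TV. The *free run* is Algorithm 1, without the safeguard, executed in $M^*$.

In the free run, write $p_{M,t}$ for the density of $y_t$ predicted by $M$ given the history and $u_t$. Define the Hellinger error
$$e_t(M)=1-\int\sqrt{p_{M,t}\,p_{M^*,t}}\,d\nu.$$
Epoch $k$ is *informative* if the sum of $e_t(M_k)$ over its rounds exceeds $1/32$. Let $K^+$ count the informative epochs.

**Theorem 3.1 (General Upper Bound).** Suppose that, in the free run, $M^*\in\mathcal M_t$ for all $t\le T$ with probability at least $1-1/T$. Then Algorithm 1 never exceeds a budget and, for a universal constant $C$,
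$$R_T\le C\,\frac{m^{3/4}}{\alpha}\sqrt{HT\,(1+\mathbb EK^+)\log(2mT)}.$$

It remains to count how often a plausible model can predict badly. Neither the budgets nor the objective enter that count.

### 3.2. Regret Analysis

For the family (1), let $\mathcal M$ be a minimal $T^{-3}$-net of $\Omega$. Set $\beta=\log(3|\mathcal M|T)=O(\log T)$ and
$$\mathcal M_t=\Big\{M\in\mathcal M:\ \sum_{s<t}\log p_{M,s}(y_s)\ge\max_{M'\in\mathcal M}\sum_{s<t}\log p_{M',s}(y_s)-\beta\Big\}.\tag{2}$$

**Theorem 3.2 (Hidden Nonlinear Dynamics).** Under Assumptions 2.2 and 2.3, Algorithm 1 with the sets (2) never exceeds a budget. For every environment in $\Omega$,
$$R_T\le C\,\frac{m^{3/4}}{\alpha}\sqrt{T\log^{p+7}T}.$$
The constant $C$ depends only on $p,n,\Phi,\rho,r,B$ and the diameter of $\Omega$.

*Proof Sketch.* Predictions essentially depend on the last $O(\log T)$ rounds. The likelihood of such a window is close to a piecewise polynomial in $\theta$ of degree $O(\log T)$. Prediction errors therefore lie near a linear space of dimension $O(\log^pT)$, up to a normalizing factor. A coloring argument controls this factor, and a determinant argument gives $K^+=O(\log^{p+5}T)$.

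Together with Theorem 2.6, this places the worst-case regret over such families at $\sqrt T(\log T)^{p/2+O(1)}$, with or without budgets.

Now consider MDPs with $S$ states, $A$ actions and diameter at most a known $D$. The observation is the transition $y_t=(s_t,s_{t+1})$. Let $\mathcal M_t$ contain those MDPs of the class for which
$$N\cdot\mathrm{KL}(\widehat P\,\|\,P_M)\le\beta':=S\log(T+1)+\log(SAT^2)\tag{3}$$
at every visited state–action pair. Here $N$ is the visit count of the pair, and $\widehat P$ and $P_M$ are its empirical and modeled transition laws.

**Theorem 3.3 (Communicating MDPs).** Algorithm 1 with the sets (3) never exceeds a budget and, for a universal constant $C$,
$$R_T\le C\,\frac{m^{3/4}}{\alpha}\,S\sqrt{DAT}\,\log^{3/2}(2mSAT).$$

In both theorems, if the span bound exceeds $T$, the learner can idle, since $R_T\le2T$ always.

## 4. Related Works

**Budgets and Concave Objectives.** Square-root regret is known for static bandits with knapsacks or concave objectives (Badanidiyuru et al., 2013; Agrawal & Devanur, 2014) and for episodic MDPs (Brantley et al., 2020).

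Without resets, the closest work we know is Cheung (2019), on communicating MDPs. It obtains $\widetilde O(\sqrt T)$ for smooth objectives, and $\widetilde O(T^{2/3})$ for Lipschitz objectives and knapsacks. Its algorithm is efficient, learns the outcome distributions, and does not need $D$. Its $T^{2/3}$ term, however, comes from pacing rather than estimation.

Chen et al. (2022) obtain $\widetilde O(\sqrt T)$ for constrained MDPs, either under ergodicity or in terms of the reward and cost bias spans of an optimal stationary constrained policy. The diameter does not bound those spans. Steering vector outcomes goes back to Blackwell (1956), and to Shimkin & Shwartz (1993) for Markovian systems.

**Hidden States.** Choi et al. (2025) study latent linear dynamics with bilinear rewards and obtain $\widetilde O(T^{2/3})$ regret. Hwang et al. (2026) improve this to $\widetilde O(\sqrt T)$. Both compete with open-loop sequences. For average-reward POMDPs, Xiong et al. (2022) and Russo et al. (2025a,b) compete with the optimal policy under rank conditions on the observation model. None of these works has budgets.

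**Borrowed Techniques.** The pacing proof uses the symmetric region of Macbeath (1952), John's ellipsoid theorem, and a drift argument in the style of Hajek (1982). Optimism over likelihood confidence sets follows Liu et al. (2022). Abandoning a model that fails to deliver its promised reward appears in Maillard et al. (2013).

Our forgetting lemma is a cone contraction argument (Birkhoff, 1957; Liverani, 1995). The epoch count adapts arguments of Abbasi-Yadkori et al. (2011) and Russo & Van Roy (2013). The lower bound embeds signed matrices in stochastic ones, an idea due to Turakainen (1969).

## 5. Discussion and Conclusions

Stable nonlinear hidden dynamics and hard budgets can be handled together at nearly the $\sqrt T$ rate, against the best closed-loop policy.

These are statistical results, and we do not claim computational efficiency. The constant in Theorem 3.2 can be exponential in $1/(1-\rho)$, and the noise law must belong to the known family. Specialized algorithms therefore remain preferable for linear systems without budgets. The exact power of the logarithm and the best dependence on $m$ and $\alpha$ remain open.

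## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agrawal, Devanur (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Badanidiyuru, Kleinberg, Slivkins (2013). Bandits with knapsacks. *FOCS*.
- Birkhoff (1957). Extensions of Jentzsch's theorem. *Trans. AMS*.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Brantley et al. (2020). Constrained episodic reinforcement learning in concave-convex and knapsack settings. *NeurIPS*.
- Chen, Jain, Luo (2022). Learning infinite-horizon average-reward Markov decision process with constraints. *ICML*.
- Cheung (2019). Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
- Choi, Sattar, Jedra, Fazel, Dean (2025). Explore-then-commit for nonstationary linear bandits with latent dynamics. arXiv:2510.16208.
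- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- Hwang, Choi, Ann, Oh (2026). Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Liverani (1995). Decay of correlations. *Ann. Math.*
- Macbeath (1952). A theorem on non-homogeneous lattices. *Ann. Math.*
- Maillard, Nguyen, Ortner, Ryabko (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Mussi, Metelli, Restelli (2023). Dynamical linear bandits. *ICML*.
- Russo, A., Metelli, Restelli (2025a). Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*.
- Russo, A., Metelli, Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.
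- Russo, D., Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Shimkin, Shwartz (1993). Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE TAC*.
- Turakainen (1969). Generalized automata and stochastic languages. *Proc. AMS*.
- Xiong, Chen, Gao, Zhou (2022). Sublinear regret for learning POMDPs. arXiv:2107.03635.

## A. Proofs and Derivations

In statements about the family (1), the constants $c,C>0$ depend only on the quantities listed in Theorem 3.2. Their values may change from line to line.

### A.1. Proofs of Section 2

#### Preliminaries on the hidden dynamics

A *word* is a sequence $w=(u_s,y_s)_{s\le l}$. Put $b(w)=\sum_sb(y_s)$. The likelihood of $w$ from $x_1=x$ is
$$Z_\theta(w\mid x)=\int\prod_{s\le l}q_\theta(\epsilon_s,y_s\mid x_s,u_s)\,d\mu^{\otimes l}.$$
Call $w$ *typical* if $b(w)\le2Bl$. Assumption 2.3 gives $\mathbb E\,b(y_t)\le B$. By Markov's inequality, $l$ given consecutive rounds form an atypical word with probability at most $2^le^{-2l}\le e^{-l}$.

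**Lemma A.1.** There is $r_0>0$ with the following properties. For every word $w$, the function $Z_\theta(w\mid x)$ extends holomorphically to the complex $r_0$-ball around any point of $\Omega$, with modulus at most $e^{b(w)}$. On $\Omega$ it is at least $e^{-b(w)}$, and
$$|\log Z_\theta(w\mid x)-\log Z_{\theta'}(w\mid x')|\le\frac{2b(w)}{r_0}\|(\theta,x)-(\theta',x')\|.\tag{4}$$

*Proof.* Fix the noises and perturb $(\theta,x)$ by a complex vector of norm $\zeta\le r/4$. Let $\Delta_s$ be the resulting change in $x_s$. While $\|\Delta_s\|\le r/4$, Cauchy's estimates give
$$\|\Delta_{s+1}-\mathbf A_s\Delta_s\|\le C(\zeta+\|\Delta_s\|^2).$$
Unrolling with Assumption 2.2 gives $\|\Delta_{s+1}\|\le C_1(\zeta+\max_{j\le s}\|\Delta_j\|^2)$ for some $C_1\ge1$. By induction, $\|\Delta_s\|\le2C_1\zeta$ for all $s$ whenever $\zeta\le r_0:=\min\{1/(4C_1^2),\,r/(8C_1)\}$.

Hence $\sum_s\log q_\theta(\epsilon_s,y_s\mid x_s,u_s)$ is holomorphic and bounded by $b(w)$ on the ball. By the Schwarz lemma, this sum is $2b(w)/r_0$-Lipschitz on $\Omega$; at distances of at least $r_0$, boundedness suffices. Exponentiating and integrating proves all the claims. ∎

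Let $X>0$ bound the diameter of $\Omega$. On $\mathcal X_\theta$ define
$$d(x,x')=(\Phi X)^{-1}\sup\rho^{-t}\|x_{t+1}-x'_{t+1}\|.$$
The supremum is over $t\ge0$ and over trajectories from $x$ and $x'$ driven by the same actions and noises. Convexity and Assumption 2.2 give $d\le1$. By construction, each map $f_\theta(\cdot,u,\epsilon)$ contracts $d$ by a factor $\rho$.

By the Schwarz lemma, $\log q_\theta$ is $\kappa b(y)$-Lipschitz in $x$ for the metric $d$, where $\kappa=2\Phi X/r$. Consequently,
$$|\log Z_\theta(w\mid x)-\log Z_\theta(w\mid x')|\le\kappa\,d(x,x')\sum_s\rho^{s-1}b(y_s).\tag{5}$$

**Lemma A.2 (Forgetting).** There is $c_0\in(0,1]$ with the following property. Let $w$ be a typical word of length $l$, and let $\varphi$ be $1$-Lipschitz for $d$. For any two priors on $x_1$, the posterior means of $\varphi(x_{l+1})$ given $w$ differ by at most $3e^{-c_0l}$.

*Proof.* Shift $\varphi$ so that its values lie in $[1,2]$. Define
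$$(K_sF)(x)=\int q_\theta(\epsilon,y_s\mid x,u_s)\,F(f_\theta(x,u_s,\epsilon))\,\mu(d\epsilon).$$
Put $\varphi_s=K_s\cdots K_l\varphi$ and $\psi_s=K_s\cdots K_l1$.

Let $\mathcal C_a$ be the cone of positive functions with $a$-Lipschitz logarithm. Set $a_{l+1}=1$ and $a_s=\rho a_{s+1}+\kappa b(y_s)+1$. Then $K_s$ maps $\mathcal C_{a_{s+1}}$ into $\mathcal C_{a_s-1}$.

We construct intervals $[\underline c_s,\overline c_s]$ such that $\varphi_s-\underline c_s\psi_s$ and $\overline c_s\psi_s-\varphi_s$ both lie in $\mathcal C_{a_s}$. For $s=l+1$, take $[0,3]$.

Given the interval at $s+1$, write $a=a_s$. The functions $F=\varphi_s-\underline c_{s+1}\psi_s$ and $G=\overline c_{s+1}\psi_s-\varphi_s$ lie in $\mathcal C_{a-1}$. By symmetry, suppose $F(x^\circ)\ge G(x^\circ)$. Then $G\le e^{2a}F$ everywhere.

Let $\eta=e^{-2a}/(2a)$. For $d=d(x,x')$,
$$e^{ad}F(x')-F(x)\ge e^{ad}F(x')(1-e^{-d})\ge\eta e^{ad}G(x')(1-e^{-2ad})\ge\eta\big(e^{ad}G(x')-G(x)\big).$$
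Also $\eta G<F$, so $F-\eta G\in\mathcal C_a$. We can therefore raise the lower endpoint by a fraction $\eta/(1+\eta)\ge e^{-4a}$ of the interval's length.

Since $w$ is typical, the average of $a_1,\dots,a_l$ is at most $\bar a=(2B\kappa+2)/(1-\rho)$. By Jensen's inequality, $\overline c_1-\underline c_1\le3\exp(-le^{-4\bar a})$. Under any prior $\chi$, the posterior mean is $\int\varphi_1d\chi/\int\psi_1d\chi$, which lies in this interval. ∎

From now on, $L=\lceil3c_0^{-1}\log T\rceil$.

#### Proof of Lemma 2.4

For a vector $z$, let $V_l^z(h)$ be the optimal $l$-round value of the reward $\langle z,v_t\rangle$ after history $h$. This is the support function of $\mathcal A_l^M(h)$.

Suppose that $\sup_hV_l^z-\inf_hV_l^z\le H_l$ for all unit $z$, with $H_l=o(l)$. The supremum is subadditive in $l$, and the infimum is superadditive. By Fekete's lemma they have a common growth rate $J(z)$, and $lJ(z)$ lies between them. As a limit of support functions, $J$ is the support function of a compact convex set $\mathcal A^M\subseteq\mathbb B$. Hence $M$ has span $1+\max_{l\le T}H_l$.

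In an MDP, one can travel to any state in expected time at most $D$, losing at most $2$ per round of travel. Thus $H_l=2D$ is valid.

For (1), let $H_l$ be the largest difference between the optimal values from two priors $\chi,\chi'$ on the initial state. Clearly $H_l\le2L$ for $l\le L$.

For $L<l\le T$, take any policy from $\chi$. From $\chi'$, follow the same policy for $L$ rounds and then act optimally. Let $P,P'$ be the two laws of the first $L$ rounds. By (5) and Jensen's inequality, their common part $P\wedge P'$ has mass at least $c_1=e^{-\kappa B/(1-\rho)}$.

By (5) and the inequality $\mathrm{TV}(Q,Q')\le\mathbb E_Q|\log(dQ/dQ')|$, the value of a fixed policy over at most $T$ rounds is $CT$-Lipschitz in the initial state. We compare continuation values in three cases.

- On typical words in the common part, Lemma A.2 bounds the difference by $CTe^{-c_0L}\le C$.
- Atypical words in the common part contribute at most $2Te^{-L}\le C$.
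- The two remaining parts have equal mass, at most $1-c_1$. There the difference is at most $H_{l-L}$.

Thus $H_l\le2L+C+(1-c_1)H_{l-L}$, and so $H_l\le C\log T$ for $l\le T$. Since $T$ is arbitrary, $H_l=o(l)$ as well. ∎

#### Proof of Theorem 2.5

If $l<H$, every policy works, because $\|v_s-a\|\le2$. Assume $l\ge H$ and write $\mathcal A=\mathcal A^M$.

**Geometry.** Define
$$\mathcal K=l(\mathcal A-a)+2H\mathbb B,\qquad\mathcal S=\mathcal K\cap-\mathcal K.$$
Then $2H\mathbb B\subseteq\mathcal S\subseteq4l\mathbb B$. John's theorem for symmetric convex bodies gives a centered ellipsoid $E$ with $E\subseteq\mathcal S\subseteq\sqrt mE$.

Use orthonormal coordinates along the axes of $E$, and write its semi-axes as $\sqrt m\,\sigma_i$. Then
$$(\pm\sigma_1,\dots,\pm\sigma_m)\in\mathcal S,\qquad|z_i|\le m\sigma_i\ \text{ for all }z\in\mathcal S.\tag{6}$$
In particular, $m\sigma_i\ge2$ and $\sigma_i\le4l$.

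**The policy.** Play in blocks of $l$ rounds, and maintain a vector $Q$ that starts at zero. At the start of a block, set $c_i=-\sigma_i\,\mathrm{sign}(Q_i)$, with $\mathrm{sign}(0)=1$.

Let $W=\sum_{s=1}^l(v_s-a)$ be the centered outcome of the block. Expectations below are conditional on the past at the start of the block. Since $c\in\mathcal K$, Assumption 2.1 provides a block policy with
$$\|\mathbb EW-c\|\le3H.\tag{7}$$
Run it, and update $Q'=Q+c+W-\mathbb EW$.

**Variance of a block.** Let $\mathcal F_t$ be the information after $t$ rounds of the block, and put
$$Y_t=\mathbb E\Big[\sum_{s=t+1}^l(v_s-a)\,\Big|\,\mathcal F_t\Big].$$
By Assumption 2.1, $Y_t$ lies in $(l-t)(\mathcal A-a)+H\mathbb B$. This is a convex subset of $\mathcal K$ that contains zero.

Take any event $F\in\mathcal F_t$ and let $z=\mathbb E[\mathbf 1_FY_t]$. Then $z\in\mathcal K$. Moreover,
$$\mathbb EW-z=\mathbb E\sum_{s\le t}(v_s-a)+\mathbb E[\mathbf 1_{F^c}Y_t]\in\big(t(\mathcal A-a)+H\mathbb B\big)+\big((l-t)(\mathcal A-a)+H\mathbb B\big)=\mathcal K.$$
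By (6) and (7), $-\mathbb EW\in-c+3H\mathbb B\subseteq\frac52\mathcal K$. Adding the last two inclusions gives $-z\in\frac72\mathcal K$. Hence $z\in\frac72\mathcal S$.

Apply this to $F=\{Y_{t,i}>0\}$ and to its complement. By (6), $\mathbb E|Y_{t,i}|\le7m\sigma_i$. Therefore
$$\mathbb EW_i^2=\sum_t\mathbb E(v_t-a)_i^2+2\sum_t\mathbb E\big[(v_t-a)_iY_{t,i}\big]\le4l+28lm\sigma_i\le30lm\sigma_i.\tag{8}$$

**Drift.** Let $\eta=1/(30ml)$. We have $|W_i-\mathbb EW_i|\le4l$, and $e^x\le1+x+x^2$ for $|x|\le1$. So (8) gives
$$\mathbb Ee^{\pm\eta(W_i-\mathbb EW_i)}\le e^{\eta\sigma_i}.$$
If $Q_i>0$, then $c_i=-\sigma_i$, and hence $\mathbb Ee^{\eta Q_i'}\le e^{\eta Q_i}$. If $Q_i\le0$, then $Q_i'\le8l$, and hence $e^{\eta Q_i'}\le2$.

Write $Q^{(j)}$ for the vector after $j\le T$ blocks. We have shown that $e^{\eta Q_i^{(j)}}+2(T-j)$ is a nonnegative supermartingale. Its initial value is at most $3T$. The same holds with $-Q$ in place of $Q$.

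By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$|Q_i^{(j)}|\le30ml\log(6mT/\delta)\qquad\text{for all }i\le m,\ j\le T.$$
By (7), the actual deviation after $j$ blocks is within $3Hj$ of $Q^{(j)}$. An unfinished block adds at most $2l$. This proves the bound. ∎

#### Proof of Theorem 2.6

In this proof, constants depend only on $p$. Let $k=p-1$ and $\theta=(\varepsilon,\phi)\in[0,1]\times[0,2\pi]^k$. The actions are $+1$, $-1$, *next* and *stop*. Take $v_t=y_t$, and let $g$ be the identity.

**A linear recursion.** Put $d=3k+2$ and $\gamma=1/(2d)$. Identify $\mathbb R^d$ with tuples $(c,z,o)\in\mathbb R^{k+1}\times\mathbb C^k\times\mathbb R$. Define linear maps $\mathbf A_u$ by the following simultaneous updates, where $i\le k$.

- For $u=\pm1$: set $z_i\leftarrow e^{\mathrm i\phi_i}(z_i+uc_i)$, keep $c_i$, and set $c_{k+1}\leftarrow0$ and $o\leftarrow\gamma o$.
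- For *next*: set $c_{i+1}\leftarrow\mathrm{Re}\,z_i$, $c_1\leftarrow0$, $z_i\leftarrow0$ and $o\leftarrow\gamma o$.

All real matrix entries lie in $[-1,1]$. Let $\iota$ be the vector with $c_1=o=1$ and all other coordinates zero.

Apply a string $w$ of these three actions to $\iota$. The result has $o=\gamma^{|w|}$. Denote its coordinate $c_{k+1}$ by $\Pi_\phi(w)$. This is zero unless $w$ consists of $k$ sign strings $u^1,\dots,u^k$, each followed by *next*. In that case, with $l_i$ the length of $u^i$,
$$\Pi_\phi(w)=\prod_{i=1}^k\sum_{j=1}^{l_i}u^i_j\cos\big((l_i-j+1)\phi_i\big).$$
Let $\mathbb E_\phi$ average over uniform $\phi$. The triangle inequality and orthogonality of the cosines give
$$|\Pi_\phi(w)|\le|w|^k,\qquad\mathbb E_\phi\Pi_\phi(w)^2\le|w|^k.\tag{9}$$

We also have $|\cos x|+|\cos2x|\ge1/\sqrt2$. Summing over $x=j\phi_i$ with $j\le l/2$ gives $\sum_{j\le l}|\cos j\phi_i|\ge l/6$ for even $l\ge2$. So, for $N=k(l+1)$ and every $\phi$, some string of length $N$ has
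$$\Pi_\phi(w)\ge(N/(9k))^k.\tag{10}$$

**The environment.** A hidden chain has states $(j,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$. Its initial law is $\gamma(1+\frac12\sigma\iota_j)$.

- Under an action $u$ other than *stop*, the reward is a uniform sign. The chain moves to $(j',\sigma')$ with probability $\gamma(1+\frac12\sigma\sigma'(\mathbf A_u)_{j'j})$.
- Under *stop*, the reward is a sign with mean $\frac12\sigma\omega_j$, where $\omega$ represents the functional $\varepsilon c_{k+1}-o$. The chain is then redrawn from its initial law.

All probabilities are bounded below and entire in $\theta$. Let $\epsilon_t$ be the chain state and $x_t$ its law given the previous state and action. Then $q_\theta$ is a constant times $x_\epsilon$ times the reward probability, and $f_\theta$ does not depend on $x$. Assumptions 2.2 and 2.3 follow.

Between stops, the rewards carry no information. Each action $u$ multiplies the vector $(\mathbb E[\sigma\mathbf 1\{j=i\}])_i$ by $\gamma\mathbf A_u$, and this vector starts at $\gamma\iota$. If $w$ is the string played since the last stop, the conditional mean reward of stopping is therefore
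$$\frac\gamma2\big(s_\phi(w)-\gamma^{2|w|}\big),\qquad s_\phi(w)=\varepsilon\gamma^{|w|}\Pi_\phi(w).$$

**Scales.** Let $N=\Theta(\log T)$ be of the form used in (10); we fix it below. Put
$$\Delta=\gamma^{2N},\qquad G=\Delta T/N,\qquad\varepsilon=2(9k)^k\gamma^NN^{-k}.$$
The string in (10) has $s_\phi\ge2\Delta$. Repeating it, with a stop after each copy, shows that $\mathrm{OPT}\ge\gamma G/4$ for large $T$.

For $|w|\le N$, we have $(s_\phi-\gamma^{2|w|})_+\le s_\phi^2/(4\gamma^{2|w|})=\varepsilon^2\Pi_\phi^2/4$. By (9), this is at most $C\Delta|w|/N$, and its average over $\phi$ is at most $C\Delta N^{-k}|w|/N$.

For $|w|>N$, note that $\gamma^jj^k$ decreases in $j\ge N$ when $N$ is large. Then (9) gives $|s_\phi|\le C\Delta$ and $\mathbb E_\phi s_\phi^2\le C\Delta^2N^{-k}$.

Let $W_\phi$ be the sum of $(s_\phi(w)-\gamma^{2|w|})_+$ over the stopped strings of a history. Their total length is at most $T$. So, for every fixed history,
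$$0\le W_\phi\le C_1G,\qquad\mathbb E_\phi W_\phi\le C_1GN^{-k/2}.\tag{11}$$

**Information.** Let $P_\phi$ be the law of the history under $(\varepsilon,\phi)$. Let $P_0$ be its law when the first parameter is zero; this law does not depend on $\phi$. In that environment $\mathrm{OPT}=0$, and the regret is $\frac\gamma2\mathbb E_0\sum_w\gamma^{2|w|}$. If the expectation exceeds $G$, the regret exceeds $\gamma G/2$. Suppose it does not.

Each stop contributes at most $s_\phi(w)^2$ to the relative entropy. For $|w|\le N$, (9) gives $\mathbb E_\phi s_\phi^2\le C\Delta N^{-k}\gamma^{2|w|}$. There are at most $T/N$ longer strings. The chain rule gives
$$\mathbb E_\phi\mathrm{KL}(P_0\|P_\phi)\le C_2\Delta N^{-k}G=C_2\gamma^{4N}TN^{-k-1}.$$

Choose the smallest admissible $N$ for which the right side is at most $(8C_1)^{-2}$. Then $N=\Theta(\log T)$. Consecutive admissible values differ by $2k$, so minimality gives $G\ge c\sqrt{TN^{k-1}}$.

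By Pinsker's inequality and (11), the learner's expected reward, averaged over $\phi$, is at most $\frac\gamma2(C_1GN^{-k/2}+G/8)$. This is at most $\gamma G/8$ for large $T$. So some $\phi$ has regret at least $\gamma G/8$. ∎

### A.2. Proofs of Section 3

#### Proof of Theorem 3.1

A round consumes at most one unit of each resource, so the safeguard enforces the budgets.

Replacing the true environment by $M^*$ changes the learner's expected value of $Tg(\bar v)$ by at most $2$. By closeness and Assumption 2.1, the mean outcome of any comparator is within $(H+2)/T$ of $\mathcal A^{M^*}$. So, whenever $M^*\in\mathcal M_{t_k}$,
$$Tg(a_k)\ge\mathrm{OPT}-H-3.\tag{12}$$

**Tracking.** Let $K$ be the number of epochs in the free run, and let $k(s)$ be the epoch of round $s$. Define
$$\mathrm{Dev}=\max_{t\le T}\Big\|\sum_{s\le t}(v_s-a_{k(s)})\Big\|.$$
An epoch overshoots its tube by at most $2$. Hence
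$$\mathrm{Dev}\le\sum_{k\le K}(\Xi l_k+2)+\frac{3HT}{l_K}\le5\sqrt{\Xi HTK}+2\Xi K.$$
Since also $\mathrm{Dev}\le2T$, we get $\mathrm{Dev}\le7\sqrt{\Xi HTK}$.

After $t$ rounds, the consumption of resource $i$ is at most $\alpha_it+H+2+\mathrm{Dev}$. The safeguard therefore alters at most the last $(H+3+\mathrm{Dev})/\alpha$ rounds of the free run. Each altered round changes $Tg(\bar v)$ by at most $2$.

By concavity, (12) also holds for the time average of the targets. Failure of the confidence sets costs at most $2$ in expectation. Using $H\le\sqrt{HT}$ and Jensen's inequality,
$$R_T\le C\alpha^{-1}\sqrt{\Xi HT\,\mathbb EK}.$$

**Number of epochs.** Condition on the start of epoch $k$, and run it under either $M_k$ or $M^*$. Halt at the end of the epoch or of the horizon. Also halt just before any observation $y_t$ for which the epoch's sum of $e_s(M_k)$ through round $t$ exceeds $1/32$. This is a valid stopping rule, because $e_t$ is known before $y_t$.

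We claim that, when the accumulated sum is $s$, the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two halted continuations is at least $1-(1/32-s)$. This follows by backward induction, since a round with error $e$ gives
$$(1-e)\big(1-(1/32-s-e)\big)\ge1-(1/32-s).$$
So the two halted laws have affinity at least $31/32$, and hence TV distance at most $1/4$.

Under $M_k$, the epoch leaves its tube with probability at most $1/4$, by Theorem 2.5. Under $M^*$, the probability that it leaves the tube without being informative is thus at most $1/2$.

Every epoch except the last leaves its tube. Hence $\mathbb EK\le1+\mathbb EK^++\frac12\mathbb EK$, and the theorem follows. ∎

#### Proof of Theorem 3.2

We may assume that $T$ is large, since $R_T\le2T$. Let $M^*=(\theta^*,x_1^*)$ be the net point nearest to the true environment. By (4), their history laws are within $CT^{-2}\le1/T$ in TV. We work in the free run. By Lemma 2.4 and Theorem 3.1, it suffices to validate the confidence sets and to prove $\mathbb EK^+\le C\log^{p+5}T$.

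**Step 1: confidence sets.** Let $\lambda_s(M)=\log(p_{M,s}(y_s)/p_{M^*,s}(y_s))$ and $\Lambda_t=\sum_{s\le t}\lambda_s$. For each $M$, the following are nonnegative supermartingales that start at one:
$$e^{\Lambda_t},\qquad e^{\Lambda_t/2+\sum_{s\le t}e_s},\qquad\prod_{s\le t}\frac{1+e^{\lambda_s}}2=e^{\Lambda_t/2}\prod_{s\le t}\cosh\frac{\lambda_s}2.$$
By Ville's inequality, with probability at least $1-1/T$ none of them ever exceeds $e^\beta$, for any $M\in\mathcal M$. On this event, $M^*\in\mathcal M_t$ for all $t$. Since $\Lambda_{t_k-1}(M_k)\ge-\beta$, we also have
$$\sum_{s<t_k}e_s(M_k)\le\tfrac32\beta,\qquad\sum_{s<t_k}\log\cosh\frac{\lambda_s(M_k)}2\le\tfrac32\beta.\tag{13}$$

With probability at least $1-T^{-2}$, every $L$ consecutive rounds form a typical word. Fix a run in which both events hold. The remaining runs contribute at most $2$ to $\mathbb EK^+$. The rest of the argument is deterministic.

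**Step 2: windows.** Fix $t>2L$. Average over the $L$ starting points in $[t-2L,\,t-L-1]$. This gives a point $\tau$ with
$$\sum_{s=\tau}^{t-1}\rho^{s-\tau}b(y_s)\le\frac{4B}{1-\rho}.$$
Let $w_t$ be the word formed by rounds $\tau,\dots,t-1$, so that $b(w_t)\le4BL$. Define
$$\omega_t(\theta)=\frac{Z_\theta(w_t\mid x^\circ)}{Z_{\theta^*}(w_t\mid x^\circ)}\in[e^{-8BL},e^{8BL}].$$
This function has three properties.

**(a)** With $\Gamma=8B\kappa/(1-\rho)$, every $M=(\theta,x_1)$ satisfies
$$|\log\omega_t(\theta)|\le\Gamma+\sum_{s=t-2L}^{t-1}|\lambda_s(M)|.$$
Indeed, $\prod_{s=\tau}^{t-1}p_{M,s}(y_s)$ is an average of $Z_\theta(w_t\mid x)$ over $x$. Apply (5) to both $M$ and $M^*$.

**(b)** The set $\Theta$ can be partitioned into $CL^p$ cells, on each of which every $\log\omega_t$ varies by at most $1$. This follows from (4).

**(c)** There is a linear space $\mathcal P$ of functions on $\Theta$, independent of $t$ and of dimension at most $CL^p$, with the following property. For every measurable $\xi:\mathcal Y\to[-1,1]$, some $\Psi\in\mathcal P$ satisfies
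$$\Big|\frac{\Psi(\theta)}{\omega_t(\theta)}-\int\xi\,(p_{M,t}-p_{M^*,t})\,d\nu\Big|\le T^{-2}\qquad\text{for all }M=(\theta,x_1).$$

To prove (c), let $\xi'=\xi\mathbf 1\{b\le2BL\}$. This changes $\int\xi p_{M,t}\,d\nu$ by at most $2e^{-2L}$. The function $x\mapsto\mathbb E_\theta[\xi'(y_t)\mid x_t=x,u_t]$ is $2\kappa B$-Lipschitz for $d$, and $\int\xi'p_{M,t}\,d\nu$ is its posterior mean.

Apply Lemma A.2 to the last $L$ rounds. It shows that this mean is within $CT^{-3}$ of $N(\theta)/Z_\theta(w_t\mid x^\circ)$, where
$$N(\theta)=\int\xi'(y)\,Z_\theta\big(w_t,(u_t,y)\mid x^\circ\big)\,\nu(dy).$$
So the inequality in (c) holds, with error $CT^{-3}$, for
$$\widetilde\Psi(\theta)=\frac{N(\theta)-Z_\theta(w_t\mid x^\circ)\int\xi p_{M^*,t}\,d\nu}{Z_{\theta^*}(w_t\mid x^\circ)}.$$

By Lemma A.1, $\widetilde\Psi$ is holomorphic and bounded by $2e^{10BL}$ on the $r_0$-ball around each point of $\Theta$. Partition $\Theta$ into $C$ pieces, each within $r_0/2$ of a point of $\Theta$. On each piece, the Taylor polynomial of degree $j$ at that point has error at most $2e^{10BL}2^{-j}$. For a suitable $j\le CL$, this is below $e^{-8BL}T^{-3}\le\omega_tT^{-3}$. Taking $\mathcal P$ to be the piecewise polynomials of that degree proves (c).

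**Step 3: one witness per epoch.** Discard the at most $2L$ epochs that start by round $2L$, and keep only informative epochs. Write $\theta_k$ for the parameter of $M_k$.

For epoch $j$, let $I_j$ be its shortest initial segment with $\sum_{t\in I_j}e_t(M_j)>1/32$. This sum is at most $2$. For $t\in I_j$, define
$$\xi_t=\frac{p_{M_j,t}-p_{M^*,t}}{p_{M_j,t}+p_{M^*,t}},\qquad\gamma_t(M)=\int\xi_t\,(p_{M,t}-p_{M^*,t})\,d\nu.$$
Then $2e_t(M_j)\le\gamma_t(M_j)\le4e_t(M_j)$, and $\int\xi_t^2p_{M^*,t}\,d\nu\le\gamma_t(M_j)$.

For $x,y\ge0$, we have $x-y=2\sqrt y(\sqrt x-\sqrt y)+(\sqrt x-\sqrt y)^2$. Applying this to the two densities and using Cauchy–Schwarz gives
$$|\gamma_t(M)|\le6\sqrt{e_t(M_j)e_t(M)}+2e_t(M).$$
Put $e_{jk}=\sum_{t\in I_j}e_t(M_k)$. It follows that
$$\sum_{t\in I_j}|\gamma_t(M_k)|\le11\sqrt{e_{jk}}\qquad\text{whenever }e_{jk}\le1.\tag{14}$$
Let $\Psi_t$ be the function that (c) gives for $\xi_t$. The witness of epoch $j$ is $G_j=\sum_{t\in I_j}\Psi_t\in\mathcal P$.

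**Step 4: coloring.** Say that epochs $j<k$ *conflict* if $e_{jk}>1$, or if $|\log\omega_t(\theta_k)|>\Gamma+1$ for some $t\in I_j$.

Fix $k$. By (13), there are at most $\frac32\beta$ conflicts of the first kind.

For a conflict of the second kind, (a) shows that $\sum|\lambda_s(M_k)|>1$ over the $2L$ rounds before $t$. The function $\log\cosh$ is convex, and $\log\cosh x\ge x^2/3$ on $[-1,1]$. So those rounds contribute at least $1/(24L)$ to the second sum in (13). Each round belongs to at most $2L$ such windows. Hence there are at most $72\beta L^2$ conflicts of the second kind.

Coloring greedily in time order partitions the epochs into at most $75\beta L^2$ conflict-free classes.

Fix one class. Remove each epoch $j$ that has $|\log\omega_t(\theta_j)|>\Gamma+2$ for some $t\in I_j$. By (b), such an epoch conflicts with every later epoch whose parameter lies in the same cell. So at most $CL^p$ epochs are removed.

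For the remaining epochs of the class, (c), (13) and (14) give
$$G_k(\theta_k)\ge\frac{e^{-\Gamma-2}}{16}-\frac{e^{\Gamma+2}}T\ge c,\qquad\sum_{j<k}G_j(\theta_k)^2\le e^{2\Gamma+2}\sum_{j<k}\Big(11\sqrt{e_{jk}}+\frac1T\Big)^2\le C\beta.\tag{15}$$

**Step 5: determinants.** The matrix $(G_j(\theta_k))_{j,k}$ has rank at most $\dim\mathcal P$. Its entries have modulus at most $3Te^{8BL}$. Using an orthonormal basis of its column space, write $G_j(\theta_k)=\langle z_j,z_k'\rangle$. These vectors have dimension at most $\dim\mathcal P$, with $\|z_j\|\le1$ and $\|z'_k\|\le R:=T^C$.

Let $\Sigma_k=R^{-2}I+\sum_{j<k}z_jz_j^\top$. By (15) and Cauchy–Schwarz,
$$c^2\le(z_k^\top\Sigma_k^{-1}z_k)\,({z'_k}^\top\Sigma_kz_k')\le C\beta\,z_k^\top\Sigma_k^{-1}z_k.$$
So each epoch multiplies $\det\Sigma_k$ by at least $1+c/\beta$. The total growth of the determinant is at most $(1+TR^2)^{\dim\mathcal P}$. The class therefore has at most $C\beta L^p\log T$ remaining epochs.

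Summing over the classes,
$$K^+\le2L+75\beta L^2\big(CL^p+C\beta L^p\log T\big)\le C\log^{p+5}T.\qquad∎$$

#### Proof of Theorem 3.3

Take $M^*$ to be the true MDP. For $N$ independent samples on $S$ points, the method of types gives
$$\Pr\big(N\,\mathrm{KL}(\widehat P\|P)>\beta'\big)\le(N+1)^Se^{-\beta'}.$$
Take a union bound over state–action pairs and over $N\le T$. With probability at least $1-1/T$, the MDP $M^*$ satisfies (3) at all times. Work on this event.

One minus the Hellinger affinity is at most half the relative entropy, and its square root is a metric. Let $N_k(s,u)$ be one plus the number of visits to $(s,u)$ before epoch $k$. Then, throughout epoch $k$,
$$e_t(M_k)\le4\beta'/N_k(s_t,u_t).$$

An informative epoch thus has $\sum_{s,u}(N_{k+1}-N_k)/N_k>1/(128\beta')$. It multiplies $\prod_{s,u}N_k(s,u)$ by at least $1+1/(128\beta')$. This product never exceeds $(T+1)^{SA}$.

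Hence $\mathbb EK^+\le C\beta'SA\log T$. Theorem 3.1 with $H=2D+1$ completes the proof. ∎
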